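# Curriculum Design for Agents with Persistent Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a decision-maker who wants agents to reach an ideal profile should tell them to imitate that profile. We work in the model of Xie, Tan, and Zhang (2024), where one effort $k$ moves an agent toward a role model in every later round. Imitating the ideal closes the gap at exponential rate $\ln(1+k)$. We let the decision-maker commit to a personal sequence of role models, which must serve every effort in $[\kappa,1]$. If all of the agent's skills are relevant to the ideal, the optimal rate is exactly

$$\gamma(\kappa)=\frac{2\kappa}{2+\kappa}\,K\!\left(\frac{3\kappa}{2+\kappa}\right),$$

where $K$ is the complete elliptic integral of the first kind. This rate always exceeds $\frac{\pi}{2}\ln(1+\kappa)$. It is attained by role models arbitrarily close to the ideal, under which more effort always gives a better final qualification. In the Stackelberg game with patient agents, the constant that decides whether an agent invests rises from about $0.316$ to about $0.519$. We also prove that the gain disappears if effort may fluctuate in a single round.

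## 1 Introduction

In hiring, lending, and admission, rejected applicants are often told what to work on before they return. The advice is given once, the applicant decides privately how hard to work, and the result appears much later. How quickly such advice can make someone qualified affects whether that person is willing to follow it.

Xie, Tan, and Zhang (2024) model this process as imitation. An agent invests one effort, which keeps pulling its qualifications toward a role model. In their game the role model is always the ideal profile used for assessment, and the decision-maker chooses only a threshold.

This paper separates the profile that agents imitate from the profile against which they are assessed. We call a sequence of role models a *curriculum*. If effort were known, a curriculum could help in an obvious way, by aiming beyond the ideal so that the agent lands on it. With hidden effort, such an aim would carry harder-working agents past the ideal. One might therefore expect the ideal itself to be the best advice. We show that it is not, and determine the best possible rate.

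The contributions are the following:

1. We describe all the ways a final profile can depend on effort, by identifying curricula with lossless filters (Sec. 4).
2. We prove a speed limit for all curricula and construct curricula that attain it (Sec. 5).
3. We find the limiting condition under which patient agents can be induced to invest, and the resulting total improvement (Sec. 6).
4. We show that the gain requires persistent effort, personal advice, and relevant skills (Sec. 7).

## 2 Related Work

### 2.1 Improvement

Kleinberg and Raghavan (2020) and Harris, Heidari, and Wu (2021) design evaluation rules that induce effort. More recently, Huang, Alkarmi, and Liu (2026) study ladders of classifiers, Davies (2026) studies the choice of tasks in a course, and Blum et al. (2026) study which role models to reveal. Our dynamics and utilities are those of Xie, Tan, and Zhang (2024). They propose a time-varying *ideal* as future work. Here the ideal stays fixed and only the advice varies.

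### 2.2 Steering Agent Dynamics

The update rule originates with Hązła et al. (2019). They show that an influencer may gain by promoting something other than its target. They treat one intervention or infinitely many, with a common step size, and list heterogeneous step sizes as future work. Dean and Morgenstern (2022) compute the rate under a fixed recommendation. To our knowledge, this was the best available rate for an unknown step size.

Grünter, Johansson, and Fontan (2026) prove convergence under uncertain sensitivity in a different model, using feedback. Steering a continuum of systems with one input is the subject of ensemble control (Li and Khaneja 2009; Dirr and Schönlein 2018). Those works establish approximate reachability, whereas we determine an optimal exponent.

### 2.3 Polynomial Methods

The factorization in Lemma 4.1 is classical (Vaidyanathan 1993). Designing polynomials first and recovering the controls afterwards is the Shinnar–Le Roux method (Pauly et al. 1991). Our identity (10) is a variant of a product formula in nonlinear Fourier analysis (Alexis, Mnatsakanyan, and Thiele 2023, eq. 3.14). We also use Zolotarev's rational functions, and a tail estimate for exponential sums of a kind familiar from Müntz theory (Borwein and Erdélyi 1995). What is new here is the sharp rate, the monotone construction near the ideal, and the consequences for the game.

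## 3 Problem Formulation

An agent's initial profile $q_0$ and the ideal profile $d$ are unit vectors in $[0,1]^n$, with $n\ge2$. At round $t$, the *similarity* is $x_t=q_t^\top d$ and the *gap* is $y_t=\sqrt{1-x_t^2}$. We assume $0<x_0<1$.

**Curriculum.** Knowing $q_0$, the decision-maker commits to unit vectors $d_1,\dots,d_T\in\mathbb R^n$. An agent with effort $k\in[0,1]$ then follows

$$\widetilde q_t=q_{t-1}+k\,(q_{t-1}^\top d_t)\,d_t,\qquad q_t=\widetilde q_t/\|\widetilde q_t\|. \tag{1}$$

A curriculum is *admissible* if every $d_t$ lies in $[0,1]^n$. All the $q_t$ then lie there too. The constant curriculum $d_t=d$ gives the original model, in which

$$x_t^{-2}-1=(x_0^{-2}-1)(1+k)^{-2t}. \tag{2}$$

**Hidden effort.** Fix $0<\kappa<\bar\kappa\le1$. We evaluate a curriculum by its worst final gap

$$Y=\max_{\kappa\le k\le\bar\kappa}y_T(k).$$

The case $\bar\kappa=1$ describes a guarantee to everyone who invests at least $\kappa$. For the constant curriculum, $Y=\Theta((1+\kappa)^{-T})$.

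The following assumption is needed only to make our construction admissible. Superscripts denote coordinates.

**Assumption 3.1 (Relevant skills).** If $q_0^{(i)}>0$, then $d^{(i)}>0$.

It holds for every agent when $d$ has no zero entry. It implies $x_0\ge d_{\min}$, the smallest positive entry of $d$.

**Objective.** We seek (i) the fastest possible decay of $Y$; (ii) the highest threshold for which an agent can be induced to invest; and (iii) the features of the model on which any gain depends.

## 4 Attainable Responses to Effort

Put $w=1/(1+k)$ and $P_t=d_td_t^\top$. By (1), $q_T$ is the normalization of

$$v(w)=F_T(w)\cdots F_1(w)\,q_0,\qquad F_t(w)=P_t+w(I-P_t). \tag{3}$$

We call $v$ the *response* of the curriculum. Because effort is persistent, the same $w$ appears in every factor, so $v$ is a polynomial in one variable. The efforts in $[\kappa,\bar\kappa]$ correspond to the interval $E=[\frac1{1+\bar\kappa},\frac1{1+\kappa}]$.

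**Lemma 4.1 (Attainable responses).** *A real vector polynomial $v$ of degree at most $T$ is the response of a $T$-round curriculum if and only if $v(1)=q_0$ and $\|v(w)\|=1$ for all complex $w$ with $|w|=1$. In that case $\|v(w)\|\le\max(1,|w|)^T$ for all complex $w$.*

One consequence is that, without the sign constraint, the search over $T$ role models reduces to a convex problem whose size does not depend on $n$.

**Corollary 4.2.** *Let $\theta\in(0,1)$. Some curriculum, not necessarily admissible, achieves $x_T(k)\ge\theta$ for all $k\in[\kappa,\bar\kappa]$ if and only if there are real polynomials $A,B$ of degree at most $T$ with*

$$A(1)=x_0,\quad B(1)=y_0,\quad |A|^2+|B|^2\le1\ \text{ on }|w|=1,\quad |B|\le\sqrt{\theta^{-2}-1}\,A\ \text{ on }E.$$

Both statements are proved in App. A.1. Here $A$ is the component of the response along $d$, and $B$ is the unwanted component. The constant curriculum has $B=y_0w^T$. All its zeros lie at $w=0$, which corresponds to infinite effort. Other curricula can place zeros near efforts that agents actually choose.

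## 5 Speed Limit & Optimal Curriculum

In this section we find how much this freedom is worth. Define

$$a=\frac{\kappa}{2+\kappa},\qquad b=\frac{\bar\kappa}{2+\bar\kappa},\qquad K(\lambda)=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1-\lambda^2\sin^2\varphi}},\qquad \gamma=2a\,K(a/b).$$

**Theorem 5.1 (Speed limit).** *For every $T$-round curriculum, admissible or not, and every $\tau\in(0,\frac12]$,*

$$\ln\frac1Y\le(1+3\tau^2)\,\gamma T+\frac{5K(a/b)}{\tau}\ln\frac1{y_0}.$$

*In particular, $Y\ge\exp(-\gamma T-O(T^{1/3}))$.*

**Theorem 5.2 (Optimal curriculum).** *Fix $\ell\ge1$. For all sufficiently large $T$, there is a $T$-round curriculum such that:*

1. *$Y\le\exp(-\gamma T+O(T^{1/3}\ln T))$.*
2. *$x_T(k)$ increases strictly from $x_0$ to $1$ as $k$ goes from $0$ to $\bar\kappa$.*
3. *$\|d_t-d\|\le T^{-\ell}$ for every $t$.*

*Under Assumption 3.1 the curriculum is admissible, and the implied constant and the required size of $T$ depend only on $\kappa,\bar\kappa,\ell,d$.*

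We prove these results in App. A.2 and A.3. They show that $\gamma$ is the optimal rate. The decision-maker loses nothing in the exponent by rewarding every increase in effort or by keeping its advice close to the ideal.

As the threshold tends to one, an optimal curriculum divides the number of rounds needed by $\gamma/\ln(1+\kappa)$. This ratio satisfies

$$\frac{\gamma}{\ln(1+\kappa)}>\frac\pi2,\qquad \lim_{\kappa\to0}\frac{\gamma}{\ln(1+\kappa)}=\frac\pi2. \tag{4}$$

To see this, let $c_j=4^{-j}\binom{2j}{j}\ge2^{-j}$. Since $b\le1/3$, the series $\gamma=\pi a\sum_{j\ge0}c_j^2(a/b)^{2j}$ dominates $\frac\pi2\ln(1+\kappa)=\pi a\sum_{j\ge0}a^{2j}/(2j+1)$ term by term, with equality only for $j=0$. Table 1 gives numerical values.

**Table 1:** Rates of improvement for $\bar\kappa=1$.

| Minimum effort $\kappa$ | 0.1 | 0.35 | 0.6 | 0.9 |
|---|---|---|---|---|
| Constant curriculum, $\ln(1+\kappa)$ | 0.095 | 0.300 | 0.470 | 0.642 |
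| Optimal curriculum, $\gamma$ | 0.150 | 0.494 | 0.848 | 1.517 |
| Ratio | 1.58 | 1.65 | 1.80 | 2.36 |

## 6 Decision-maker's Policy with a Curriculum

We now let the agent choose its effort strategically. In this section $\bar\kappa=1$, and we write $\gamma(\kappa)$ for the rate.

**Stackelberg game.** The decision-maker publishes a *plan*, consisting of an admissible curriculum of length $T\ge0$ and a threshold $\theta\in(x_0,1)$. Assessment opens at round $T$, and the role model is $d$ in all later rounds. The agent's acceptance time and utility are

$$H(k)=\min\{t\ge T:x_t(k)\ge\theta\},\qquad U(k)=(1+r)^{-H(k)}-k,$$

where $r>0$ is the discounting factor and $\min\emptyset=\infty$. The agent *invests* if $U(k)>0$ for some $k$.

A plan is *monotone* if $H$ is nonincreasing on $[0,1]$, so that working harder never delays acceptance. Without this requirement the problem degenerates, since a curriculum of bounded length can put one particular effort exactly on $d$ (Thm. 5.2, part 2).

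Plans with $T=0$ are monotone and give the game of Xie, Tan, and Zhang (2024), up to rounding of $H$. They show that an agent invests exactly when

$$C(\theta,r,x_0):=\frac{\ln(1+r)}2\,\ln\frac{x_0^{-2}-1}{\theta^{-2}-1}$$

is below a constant $m$. Their utility equals $e^{-C/\ln(1+k)}-k$, which gives the first formula below. The second defines its counterpart for curricula:

$$m=\max_{0<k<1}\ln(1+k)\ln\frac1k,\qquad m^*=\max_{0<k<1}\gamma(k)\ln\frac1k.$$

By (4), $m^*>\frac\pi2m$. Numerically, $m\approx0.316$ and $m^*\approx0.519$.

**Theorem 6.1 (Incentive to improve).** *Let $m(r)$ be the supremum of $C(\theta,r,x_0)$ over monotone plans under which the agent invests. As $r\to0$, $m(r)$ tends to $m^*$ if Assumption 3.1 holds, and to $m$ otherwise.*

Thm. 6.1 also determines how closely the decision-maker can approach the largest conceivable total improvement. Consider a population with $\Pr(x_0<1)>0$. The decision-maker uses a common threshold, and a monotone plan for each profile below it. As in the original game, its utility is

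$$U_d=\mathbb E\big[(\theta-x_0)\,\mathbf 1\{x_0<\theta\text{ and the agent invests}\}\big].$$

**Corollary 6.2 (Total improvement).** *If $d$ has no zero entry, then as $r\to0$,*

$$\mathbb E[1-x_0]-\sup U_d=\exp\!\left(-\frac{2m^*+o(1)}r\right).$$

*If only plans with $T=0$ are allowed, the same holds with $m$ in place of $m^*$.*

Curricula thus raise the remaining shortfall to the power $m^*/m\approx1.64$, whatever the population. The proofs are in App. A.4.

## 7 Impact of Fluctuating Effort & Imperfect Information

Next we examine what the gain depends on. Let $\delta(q,q')$ be the sine of the angle between $q$ and $q'$.

**Theorem 7.1 (Limits of curricula).** *Fix any $T$-round curriculum.*

1. *(Fluctuating effort.) Suppose the effort equals $\kappa$ except in at most one round, where it equals $\bar\kappa$. For some such sequence, $y_T\ge\frac18(\bar\kappa-\kappa)\,y_0\,(1+\kappa)^{-T}$.*
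2. *(Shared curriculum.) If agents starting at $q_0$ and $q_0'$ both invest $\kappa$, one of them has final gap at least $\frac12\delta(q_0,q_0')(1+\kappa)^{-T}$.*
3. *(Irrelevant skill.) If the curriculum is admissible and $d^{(i)}=0$, then $y_T(k)\ge q_0^{(i)}(1+k)^{-T}$.*
4. *(Measurement error.) Suppose the curriculum is the one constructed for $q_0$ in Thm. 5.2, but the agent starts at $q_0'$ with $\|q_0'-q_0\|\le x_0/4$. Its worst final gap is at most $Y+8x_0^{-2}\delta(q_0,q_0')(1+\kappa)^{-T}$.*

The proof is in App. A.5. By part 1, a single unpredictable round makes the constant curriculum optimal up to a constant factor. The speed-up is therefore a consequence of persistence.

Parts 2 and 4 show how well the initial profile must be known. To reach gap $\varepsilon$ at the optimal rate, the required accuracy is $\varepsilon^{1-\ln(1+\kappa)/\gamma+o(1)}$. For $\kappa=0.35$ and $\bar\kappa=1$, this is about $\varepsilon^{0.39}$, far coarser than the accuracy of the final assessment.

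Part 3 shows that Assumption 3.1 is necessary. It applies to the pre-normalized variant of the original model, which appends a zero coordinate to $d$.

## 8 Conclusions & Limitations

When improvement is persistent, imitating the ideal profile is not the fastest way to reach it, even if effort is hidden. Small planned changes of role model multiply the rate by more than $\pi/2$, and the optimal rate determines the incentive constant of the game.

The optimality results concern demanding thresholds and patient agents, and we have not evaluated the gain at short horizons. Our plans also assess agents only after the curriculum ends. If acceptance during the curriculum is allowed, our construction still induces investment, but the upper bound in Thm. 6.1 does not cover that game.

## Ethical Consideration Statement

A curriculum asks people to imitate profiles that differ from the assessment criterion. Nothing here relies on concealing this, since the ideal, the curriculum, and the threshold are all announced. Sec. 7 shows that the guarantees depend on steady effort, which should be checked before any use on people.

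## Appendix A: Proofs

Write $q_0=x_0d+y_0d_\perp$, where $d_\perp$ is a unit vector orthogonal to $d$. Let $\lambda=a/b$, $\lambda'=\sqrt{1-\lambda^2}$, $K=K(\lambda)$ and $K'=K(\lambda')$. For a polynomial, subscripts denote coefficients and $\|\cdot\|_1$ is the sum of their absolute values. The substitution

$$w=\frac{1-s}{1+s}$$

maps the right half-plane onto the unit disk, $0$ to $1$, and $[a,b]$ onto $E$. We use two classical results.

**Fejér–Riesz theorem.** Let $B$ be a real polynomial of degree at most $T$, with $|B|\le1$ and $|B|\not\equiv1$ on the unit circle. There is a real polynomial $A$ of degree at most $T$, with no zeros in the open disk and $A(0)>0$, such that $|A|^2+|B|^2=1$ on the circle. We call $A$ the *complement* of $B$.

**Zolotarev's theorem** (Akhiezer 1990, §§50–51; for the nodes see Lu and Wachspress 1991, and for the bound Beckermann and Townsend 2017, Cor. 3.2). The $N$ distinct points $s_j=b\,\mathrm{dn}\big(\frac{2j-1}{2N}K';\lambda'\big)\in(a,b)$, $1\le j\le N$, satisfy

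$$\max_{s\in[a,b]}\prod_{j=1}^N\left|\frac{s_j-s}{s_j+s}\right|\le2e^{-\pi NK/K'}. \tag{5}$$

### A.1 Proof Details of Lemma 4.1 and Corollary 4.2

**Lemma 4.1.** Each $F_t(w)$ is normal, with eigenvalues $1$ and $w$. It therefore has norm $\max(1,|w|)$, is unitary on the circle, and equals $I$ at $w=1$. This proves necessity and the growth bound.

For sufficiency we use induction on $T$, the case $T=0$ being trivial. For $T\ge1$, the coefficient of $w^T$ in the identity $v(w)^\top v(1/w)=1$ gives $v_0^\top v_T=0$. Take $d_T=v_0/\|v_0\|$, or any unit vector orthogonal to $v_T$ if $v_0=0$. Then $(I-P_T)v_0=0$ and $P_Tv_T=0$. Hence

$$F_T(w)^{-1}v(w)=\big(P_T+w^{-1}(I-P_T)\big)v(w)$$

is a real polynomial of degree at most $T-1$. It has norm one on the circle and value $q_0$ at $1$, so the induction hypothesis applies. ∎

**Corollary 4.2.** Given a curriculum, take $A=d^\top v$ and $B=d_\perp^\top v$. The first three conditions follow from Lemma 4.1. On $E$ we have $A\ge\theta\|v\|$, so $B^2\le\|v\|^2-A^2\le(\theta^{-2}-1)A^2$.

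Conversely, given $A$ and $B$, let $\widehat A$ be the complement of $B$. It is positive on $[0,1)$, so $\widehat A(1)=x_0$. The rational function $A/\widehat A$ is bounded by one on the circle and has no poles inside it. Thus $A\le\widehat A$ on $E$. Lemma 4.1, applied to $\widehat Ad+Bd_\perp$, gives the required curriculum. ∎

### A.2 Proof Details of Thm. 5.1

Let $B=d_\perp^\top v$ and $\Lambda=-\ln\max_E|B|$. This is finite because $B(1)=y_0\ne0$. On $E$ we have $|B|\le\|v\|\,y_T\le Y$, so $\Lambda\ge\ln(1/Y)\ge0$.

Consider the subharmonic function $\psi(s)=\ln|B(\frac{1-s}{1+s})|$. It satisfies $\psi(0)=\ln y_0$ and $\psi\le-\Lambda$ on $[a,b]$. By Lemma 4.1, $\psi\le0$ in the closed right half-plane, and

$$\psi(s)\le T\ln|w|=-2T\,\mathrm{Re}\,\mathrm{artanh}\,s\qquad(\mathrm{Re}\,s<0,\ |s|<1). \tag{6}$$

**1. A bound in the right half-plane.** The Schwarz–Christoffel map

$$\Phi(\zeta)=\int_0^\zeta\frac{dz}{\sqrt{(1-z^2)(1-\lambda^2z^2)}}$$

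sends the first quadrant onto the rectangle $(0,K)\times(0,K')$. It sends the positive imaginary axis to the left side, $[1,1/\lambda]$ to the right side, and the rest of the positive real axis to the horizontal sides.

By reflection, $h(s)=\mathrm{Re}\,\Phi(s/a)/K$ extends to a bounded harmonic function on $\{\mathrm{Re}\,s>0\}\setminus[a,b]$. Its boundary values are $1$ on $[a,b]$, and $0$ on the imaginary axis and at infinity. The maximum principle gives

$$\psi(s)\le-\Lambda h(s)\qquad(\mathrm{Re}\,s\ge0). \tag{7}$$

**2. Averaging around zero effort.** The Taylor coefficients of $\Phi'$ are nonnegative and at most those of $1/(1-z^2)$. For $|\zeta|=\tau\le\frac12$, it follows that

$$|\Phi(\zeta)-\zeta|\le\mathrm{artanh}\,\tau-\tau\le\tau^3/2,\qquad |\mathrm{artanh}(a\zeta)-a\zeta|\le a\tau^3/2.$$

On the circle $s=a\tau e^{i\varphi}$, inequalities (6) and (7) therefore yield

$$\psi(s)\le\begin{cases}-(\Lambda/K)\,(\tau\cos\varphi-\tau^3/2),&\cos\varphi\ge0,\\ 2aT\,(\tau|\cos\varphi|+\tau^3/2),&\cos\varphi<0.\end{cases}$$

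The value $\psi(0)$ is at most the mean over this circle, so

$$\ln y_0\le-\frac\Lambda K\left(\frac\tau\pi-\frac{\tau^3}4\right)+2aT\left(\frac\tau\pi+\frac{\tau^3}4\right).$$

Multiplying by $\pi K/\tau$ and using $\pi/4<1$ gives

$$(1-\tau^2)\Lambda\le(1+\tau^2)\gamma T+\frac{\pi K}\tau\ln\frac1{y_0}.$$

Finally, $\frac{1+\tau^2}{1-\tau^2}\le1+3\tau^2$ and $\frac{\pi}{1-\tau^2}\le5$. For the last claim, take $\tau=T^{-1/3}$ when $T\ge8$. ∎

### A.3 Proof Details of Thm. 5.2

We first find a polynomial that is almost a monomial on the unit circle, but is much smaller than that monomial at the right end of $E$.

**Lemma A.1.** *Fix $c\ge1$. For all large $M$, there is a real monic polynomial $p$ of degree $M$ with*

$$\|p-w^M\|_1\le M^{-c},\qquad \max_E|p|\le\exp\big(-\gamma M+O(M^{1/3}\ln M)\big).$$

**Proof.** Set

$$\Delta=\frac ca\,M^{1/3}\ln M,\qquad N=\left\lfloor\frac{2aK'}\pi\Big(M-\Delta-\frac1a\Big)\right\rfloor.$$

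Take the nodes $s_j$ of (5), and define

$$w_j=\frac{1-s_j}{1+s_j},\qquad \beta(w)=\prod_{j=1}^N\frac{w-w_j}{1-w_jw}=\prod_{j=1}^N\frac{s_j-s}{s_j+s}.$$

Then $|\beta|=1$ on the unit circle. By (5) and the choice of $N$,

$$\max_E|\beta|\le\exp(-\gamma M+O(\Delta)). \tag{8}$$

On $[0,K']$, the function $1/\mathrm{dn}(\cdot\,;\lambda')$ increases from $1$ to $1/\lambda$. Its integral is $\int_0^{\pi/2}(1-\lambda'^2\sin^2\varphi)^{-1}d\varphi=\pi/(2\lambda)$. Comparing the midpoint sum with this integral gives

$$L:=\sum_{j=1}^N\frac1{s_j}\le\frac{N\pi}{2aK'}+\frac1a\le M-\Delta.$$

Let $V$ be the real span of the sequences $(w_j^t)_{t\ge0}$. We show that its elements have almost no mass at times $t\ge M$.

For $(f_t)\in V$, the generating function is $f(w)=Q(w)/\prod_j(1-w_jw)$ with $\deg Q<N$. Thus $f/\beta=Q/\prod_j(w-w_j)$ has an expansion in negative powers of $w$ on $|w|\ge1$. Its mean square on a circle of radius $R>1$ is at most its mean square on the unit circle, which is $\sum_tf_t^2$.

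If also $R<\min_j1/w_j$, each factor of $\beta$ has its largest modulus on $|w|=R$ at $w=R$. Parseval's identity then gives

$$\sum_{t\ge0}f_t^2R^{2t}\le\beta(R)^2\sum_{t\ge0}f_t^2.$$

Choose $R=\frac{1+\sigma}{1-\sigma}$ with $\sigma=aM^{-1/3}\le a/2$. Then $\ln R\ge2\sigma$. Since $\mathrm{artanh}\,z\le z+z^3$ on $[0,\frac12]$,

$$\ln\beta(R)=2\sum_j\mathrm{artanh}\frac\sigma{s_j}\le2\sigma L\Big(1+\frac{\sigma^2}{a^2}\Big)\le2\sigma L+1.$$

Consequently,

$$\sum_{t\ge M}f_t^2\le\eta^2\sum_{t\ge0}f_t^2,\qquad \eta:=R^{-M}\beta(R)\le e^{1-2\sigma\Delta}=eM^{-2c}. \tag{9}$$

For large $M$ we have $\eta\le\frac12$, and (9) implies $|f_M|\le2\eta\,(\sum_{t<M}f_t^2)^{1/2}$ on $V$. So $f_M$ is a linear functional of $(f_0,\dots,f_{M-1})$ with norm at most $2\eta$. Hence there is $g\in\mathbb R^M$ with $\|g\|_2\le2\eta$ such that $f_M=\sum_{t<M}g_tf_t$ for all $f\in V$.

Put $p(w)=w^M-\sum_{t<M}g_tw^t$. For large $M$, $\|p-w^M\|_1\le2\eta\sqrt M\le M^{-c}$. Taking $f_t=w_j^t$ shows that $p(w_j)=0$ for every $j$. Thus $p/\beta$ is analytic on the closed disk, and it is bounded by $2$ on the circle. It follows that $|p|\le2|\beta|$ on $E$, and (8) completes the proof. ∎

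**Proof of Thm. 5.2.** Write $T=2M+1+j$ with $j\in\{1,2\}$. Take $p$ from Lemma A.1 with $c=2\ell+5$, and put $w_*=1/(1+\bar\kappa)$.

**1. The response.** Define

$$G(w)=(2M+1)\int_{w_*}^wp(z)^2\,dz,\qquad B(w)=y_0\,w^j\,\frac{G(w)}{G(1)}.$$

We have $\|p^2-w^{2M}\|_1\le3M^{-c}$, and integration from $w_*$ at most doubles this norm. Hence

$$\|G-w^{2M+1}\|_1\le w_*^{2M+1}+6(2M+1)M^{-c}=O(T^{1-c}).$$

In particular $G(1)=1+O(T^{1-c})$, and

$$\xi:=\|B-y_0w^T\|_1=O(T^{-2\ell-4}).$$

For large $T$, on the unit circle $1-|B|^2$ differs from $x_0^2$ by at most $3\xi\le x_0^2/2$. Let $A$ be the complement of $B$. It has no zeros in the closed disk, so the maximum principle for $1/A$ gives $|A|^2\ge x_0^2-3\xi$ there. Thus $A\ge x_0/2$ on $[0,1]$, and $A(1)=x_0$.

Apply Lemma 4.1 in the plane spanned by $d$ and $d_\perp$. It gives a curriculum in that plane whose response is $Ad+Bd_\perp$.

**2. The rate.** On $E$,

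$$y_T\le\frac{|B|}A\le\frac{O(T)}{x_0}\max_Ep^2.$$

Since $2M\ge T-3$, Lemma A.1 proves part 1.

**3. Monotonicity.** Parseval's identity gives $\sum_tA_t^2\le x_0^2+3\xi$, while $A_0^2\ge x_0^2-3\xi$. So $\sum_{t\ge1}A_t^2\le6\xi$. By Cauchy–Schwarz, $|A'|\le T^{3/2}\sqrt{6\xi}=o(1)$ on $[0,1]$. Hence $w/A(w)$ is strictly increasing there for large $T$.

On $[w_*,1]$, the function $G$ increases strictly from zero. The same is therefore true of

$$\frac{B(w)}{A(w)}=\frac{y_0}{G(1)}\cdot\frac w{A(w)}\cdot w^{j-1}G(w).$$

Since $x_T=(1+B^2/A^2)^{-1/2}$ and $w$ decreases with $k$, part 2 follows.

**4. Distance from the ideal.** Changing the sign of a role model does not change (1). Working backwards from $\phi_{T+1}=0$, we can thus write $d_t=\cos\phi_t\,d+\sin\phi_t\,d_\perp$ with $|\phi_t-\phi_{t+1}|\le\pi/2$. In the plane, $I-P_t=u_tu_t^\top$, where $u_t=-\sin\phi_t\,d+\cos\phi_t\,d_\perp$.

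Let $\Pi=\prod_{t=1}^T\cos(\phi_t-\phi_{t+1})$. The constant and leading coefficients in (3) give $A_0=\Pi\,d_1^\top q_0$ and $B_T=\Pi\,u_1^\top q_0$. Therefore

$$\Pi^2=A_0^2+B_T^2\ge(x_0^2-3\xi)+(y_0^2-2\xi)=1-5\xi. \tag{10}$$

As $\cos^2\varphi\le e^{-\varphi^2}$ for $|\varphi|\le\pi/2$, we obtain $\sum_t(\phi_t-\phi_{t+1})^2\le-\ln(1-5\xi)\le10\xi$. By Cauchy–Schwarz, for large $T$,

$$\|d_t-d\|\le|\phi_t|\le\sqrt{10T\xi}\le T^{-\ell}.$$

This is part 3.

Under Assumption 3.1, every vector in the plane vanishes outside the support of $d$. The curriculum is then admissible once $T^{-\ell}\le d_{\min}$. All the estimates depend on $q_0$ only through a lower bound on $x_0$, and $x_0\ge d_{\min}$. ∎

### A.4 Proof Details of Thm. 6.1 and Corollary 6.2

Let $\rho=\ln(1+r)$ and $\Lambda_\theta=-\frac12\ln(1-\theta^2)$. For fixed $x_0$, we have $C(\theta,r,x_0)=\rho\Lambda_\theta+O(\rho)$ uniformly in $\theta\in(x_0,1)$.

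Here $b=1/3$. From $K(\lambda)\le\frac\pi2(1-\lambda^2)^{-1/2}$ and $1-3a\ge\frac23(1-\kappa)$, we get

$$K(3a)=O\big((1-\kappa)^{-1/2}\big). \tag{11}$$

In particular, $\gamma(k)\ln(1/k)$ tends to zero at both ends of $(0,1)$, so $m^*$ is attained.

**Upper bound.** Suppose $U(k)>0$ under a monotone plan. Put $t=H(k)\ge1$ and $\kappa=e^{-\rho t}\in(k,1)$. Every $k'\in[\kappa,1]$ has $T\le H(k')\le t$. Similarity does not decrease after round $T$, so $x_t(k')\ge\theta$.

Apply Thm. 5.1 to the first $t$ role models. Using $\rho t=\ln(1/\kappa)$, $\kappa\le e^{-\rho}$ and (11), we obtain

$$\rho\Lambda_\theta\le(1+3\tau^2)\,m^*+O(\sqrt\rho)\,\tau^{-1}\ln(1/y_0). \tag{12}$$

Letting $r\to0$ and then $\tau\to0$ gives $\limsup m(r)\le m^*$.

**Lower bound under Assumption 3.1.** Let $\kappa$ attain $m^*$, and let $T$ be the largest integer with $e^{-\rho T}>\kappa$. Use the curriculum of Thm. 5.2, and choose $\theta$ so that $\sqrt{1-\theta^2}$ equals the bound in its part 1. Then $H(\kappa)=T$, so $U(\kappa)>0$. Moreover, $\rho\Lambda_\theta\to\gamma(\kappa)\ln(1/\kappa)=m^*$.

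By part 2 and (2), $x_t(k)$ increases with $k$ for every $t\ge T$. The plan is therefore monotone.

**When Assumption 3.1 fails.** If $U(k)>0$ and $t=H(k)$, then $\rho t<\ln(1/k)$. Part 3 of Thm. 7.1 gives $\Lambda_\theta\le t\ln(1+k)+O(1)$. Hence $\rho\Lambda_\theta\le m+O(\rho)$.

For the matching bound, let $k$ attain $m$, and let $t$ be the largest integer with $e^{-\rho t}>k$. The plan with $T=0$ and $\theta=x_t(k)$ induces investment. By (2), it has $C=\rho t\ln(1+k)\to m$. ∎

**Corollary 6.2.** An agent contributes $1-\theta$ to $\mathbb E[1-x_0]-U_d$ if it starts below $\theta$ and invests. Otherwise it contributes $1-x_0$.

Thm. 5.2 is uniform in $q_0$, so the threshold chosen in the lower bound above makes every agent below it invest. Every contribution is then at most $1-\theta\le e^{-2\Lambda_\theta}=e^{-(2m^*+o(1))/r}$.

Conversely, fix $\bar x<1$ with $\Pr(x_0\le\bar x)>0$, and consider an agent with $x_0\le\bar x$. If it does not invest, it contributes at least $1-\bar x$. If it invests, it contributes $1-\theta\ge\frac12e^{-2\Lambda_\theta}$. Inequality (12) is uniform over these agents, which gives the matching bound.

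For $T=0$, (2) gives $y_0(1+k)^{-t}\le y_t(k)\le(1+k)^{-t}/d_{\min}$. Using these bounds in place of Thms. 5.1 and 5.2 yields the statement with $m$. ∎

### A.5 Proof Details of Thm. 7.1

We have $\delta(q,q')=\|q\wedge q'\|/(\|q\|\|q'\|)$, where the numerator is the area of the parallelogram spanned by $q$ and $q'$. This is a metric on lines, and $y_t=\delta(q_t,d)$.

For $w\in(0,1]$, the restriction of $F_t(w)$ to any plane has singular values $1\ge\sigma_1\ge\sigma_2\ge w$. It multiplies areas by $\sigma_1\sigma_2$ and lengths by at most $\sigma_1$. Therefore

$$\delta\big(F_t(w)q,F_t(w)q'\big)\ge w\,\delta(q,q'). \tag{13}$$

**Part 1.** Let $\varepsilon$ be the largest final gap over the allowed effort sequences. Let $(q_t)$ be the trajectory with constant effort $\kappa$, and put $\alpha_t=|q_{t-1}^\top d_t|\,\|q_{t-1}\wedge d_t\|$.

The vectors $z(k)=q_{t-1}+k(q_{t-1}^\top d_t)d_t$ have norms in $[1,2]$ and satisfy $\|z(k)\wedge z(k')\|=|k-k'|\alpha_t$. Thus $\delta(q_{t-1},q_t)\le\kappa\alpha_t$, and so $y_0\le\varepsilon+\kappa\sum_t\alpha_t$.

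Using effort $\bar\kappa$ in round $t$ instead separates the two trajectories by at least $(\bar\kappa-\kappa)\alpha_t/4$. Both end within $\varepsilon$ of $d$, so (13) gives $\alpha_t\le8\varepsilon(1+\kappa)^{T-t}/(\bar\kappa-\kappa)$. Summing over $t$,

$$y_0\le\varepsilon+\frac{8\varepsilon}{\bar\kappa-\kappa}\big((1+\kappa)^T-1\big)\le\frac{8\varepsilon}{\bar\kappa-\kappa}(1+\kappa)^T.$$

**Part 2.** Apply (13) in each of the $T$ rounds, and then the triangle inequality.

**Part 3.** Consider $z=(I+kP_T)\cdots(I+kP_1)q_0$. All entries of $q_0$ and of the $P_t$ are nonnegative, so $z^{(i)}\ge q_0^{(i)}$. Also $\|z\|\le(1+k)^T$. Since $d^{(i)}=0$, the gap is at least $z^{(i)}/\|z\|$.

**Part 4.** For $w\in E$, let $F=F_T(w)\cdots F_1(w)$. Each factor has singular values $1,w,\dots,w$. So $\|F\|\le1$, and $F$ multiplies areas by at most $w^T$. By App. A.3, $\|Fq_0\|\ge A(w)\ge x_0/2$, and hence $\|Fq_0'\|\ge x_0/4$. It follows that

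$$\delta(Fq_0,Fq_0')\le8x_0^{-2}\,w^T\,\delta(q_0,q_0').$$

The triangle inequality and $w\le1/(1+\kappa)$ complete the proof. ∎
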